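\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\pair}[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
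\newcommand{\bX}{\bm X}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bg}{\bm g}
\newcommand{\bG}{\bm G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\im}{\mathrm i}
\allowdisplaybreaks

\title{AdaGrad-Diff without Convexity:\\ Exact Rates and the Cost of Block-wise Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
AdaGrad-Diff sets its stepsizes by accumulating differences of consecutive gradients. On convex composite problems this repairs a defect of AdaGrad and yields the standard rates. We determine, with matching lower and upper bounds, what remains of these guarantees without convexity. With an exact, Lipschitz-continuous gradient and bounded iterates, the worst-case number of iterations needed to reach gradient norm $\delta$ is $\Theta(\delta^{-4})$ for a scalar stepsize and $\Theta(\delta^{-8})$ for two or more blocks. AdaGrad needs only $\cO(\delta^{-2})$ on the same unconstrained problems. The exponent $8$ is attained by the coordinate-wise method in $\R^{21}$. We also find the exact rates for every H\"older exponent $\nu$. The block-wise method has a threshold at $\nu=1/2$: at or below it, the gradients along a bounded trajectory in a Hilbert space can stay away from zero forever. Even star-convexity does not restore the convex rates. It gives an objective gap of exact order $n^{-(1+\nu)/4}$ instead of $n^{-(1+\nu)/2}$ for the scalar method. In the Lipschitz-smooth case with no boundedness assumption, the order is $1/\log n$ instead of $1/n$.
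\end{abstract}

\section{Introduction}

Adaptive gradient methods choose their stepsizes from the observed gradients, so that the smoothness of the objective need not be known. AdaGrad \citep{duchi,mcmahan} divides the step by the square root of the accumulated squared gradients. This is not well suited to composite problems
\begin{equation}\label{eq:problem}
\min_{\bx\in\bX}F(\bx):=f(\bx)+\varphi(\bx),
\end{equation}
because $\nabla f$ need not vanish at a solution. \citet{bsp-a,bsp-b} proved that AdaGrad can then lose essentially all the benefit of smoothness.

The remedy studied by \citet{bsp-a} is AdaGrad-Diff, a block-wise version of a rule of \citet{rodomanov}. It accumulates the squared differences of consecutive gradients $\bg^k$. For convex $f$ with exact, $\nu$-H\"older gradient, they prove three results. The accumulation $S_n=\sum_{k=1}^n\norm{\bg^k-\bg^{k-1}}^2$ is $\cO(n^{1-\nu})$. The objective gap is $\cO(n^{-(1+\nu)/2})$ if the iterates are bounded. Finally, when $\nu=1$ the boundedness is automatic and the iterates converge weakly. They leave the extension to nonconvex objectives for future work. AdaGrad keeps its $\cO(1/n)$ rate on unconstrained smooth problems, for the gap if $f$ is star-convex \citep{liu} and for the squared gradient norm in general \citep{ward}. One may therefore expect the same of AdaGrad-Diff. We show that this is false, and we find the correct rates.

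\paragraph{Small Gradient Variation Does Not Certify Descent.}
For convex $f$, the linearization error of a step is at most $\pair{\bg^{k+1}-\bg^k}{\bx^{k+1}-\bx^k}$, so the accumulator detects every step that is too long. Without convexity it may not. If $f(x)=\sin(2\pi x)/(2\pi)$, $x^0=0$ and the first stepsize is $1$, then $x^k=-k$ and $f'(x^k)=1$ for every $k$. This trajectory escapes to infinity. A bounded trajectory has to turn, and turning is detected. The question is how quickly.

Take $\nu=1$. Along a curve of bounded curvature, steps of length $s$ produce gradient differences of order $s^2$. The stepsize therefore stays of order one for $n$ iterations if $s=n^{-1/4}$, which gives squared gradients of order $n^{-1/2}$. A second block makes matters worse in two ways. Each step of the first block can conceal an increase of $f$ of order $s^2$, which cancels the progress of the second block. It can also make the second block's gradient oscillate with amplitude $s$, which lowers that block's stepsize to $1/(s\sqrt n)$. The two blocks are in balance when the squared gradient has order $s^3\sqrt n=n^{-1/4}$. We prove that both scenarios occur and that nothing worse does.

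\subsection{Related Work}

Stepsizes driven by gradient differences were analyzed by \citet{joulani}, \citet{rodomanov} and \citet{bsp-a}, in each case for convex problems. The closest nonconvex result is due to \citet{wang}. They note this restriction and obtain an $\cO(1/n)$ stationarity rate for smooth composite problems with a different rule, which accumulates gradient mappings. Our results separate the two rules. For unconstrained AdaGrad, besides the scalar results of \citet{ward} and \citet{liu}, summability of the squared gradients is known for the coordinate-wise version \citep{antonakopoulos}. We know of no earlier rate or lower bound for AdaGrad-Diff without convexity.

Among negative results, \citet{varner} give examples with locally Lipschitz gradients on which several methods that never evaluate the objective diverge. \citet{besancon} construct a smooth nonconvex function on which AdaGrad has bounded, nonconvergent iterates. Our concern is instead the rate under global smoothness.

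Prescribing a slow trajectory and then interpolating a function is a standard technique \citep{cartis,drori}. We combine it with the Whitney--Glaeser extension theorem and with classical Diophantine approximation, which keeps the dimension independent of $n$. The summation by parts in our upper bounds is a discrete relative of Landau's inequality, which bounds a velocity in terms of position and acceleration.

\subsection{Contributions}

Table~\ref{tab} lists the exact worst-case orders that we obtain.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Setting & Blocks & Quantity & $\nu=1$ & $0<\nu<1$\\
\midrule
bounded iterates & $d=1$ & $\cG_n$ & $n^{-1/2}$ & $n^{-\nu/2}$\\
bounded iterates & $d\ge2$ & $\cG_n$ & $n^{-1/4}$ & $\min\{1,\,n^{-(2\nu-1)/4}(\log n)^{(1+2\nu)/4}\}$\\
bounded iterates & $d\ge2$ & $S_n$ & $n^{1/2}$ & $n^{1-\nu/2}(\log n)^{\nu/2}$\\
star-convex, bounded iterates & $d=1$ & $\cE_n$ & $n^{-1/2}$ & $n^{-(1+\nu)/4}$\\
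star-convex, $\varphi=0$ & $d=1$ & $\cE_n$ & $1/\log n$ & not studied\\
\bottomrule
\end{tabular}
\caption{Worst-case orders for AdaGrad-Diff. Here $\cG_n$ is the smallest squared norm of the gradient mapping and $\cE_n$ is the smallest objective gap among the first $n$ iterates.}
\label{tab}
\end{table}

\begin{itemize}[leftmargin=3ex]
\item We determine the stationarity rate for every H\"older exponent and every number of blocks. Block-wise stepsizes are polynomially worse than scalar ones. They guarantee $\cG_n\to0$ on all bounded trajectories if and only if $\nu>1/2$.
\item We show that the accumulation bound $S_n=\cO(n^{1-\nu})$ extends to bounded nonconvex trajectories for one block and fails for two or more.
\item We show that replacing convexity by star-convexity exactly halves the exponent of the objective gap. Without a boundedness assumption, the smooth rate drops from $1/n$ to $1/\log n$ and the iterates can diverge.
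\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:lower} describes the method and proves the lower bounds. Section~\ref{sec:rates} states the matching upper bounds, and Section~\ref{sec:analysis} proves them. Three auxiliary lemmas are proved in the Appendix.

\subsection{Notation}

The space $\bX=\bigoplus_{i=1}^dX_i$ is a direct sum of real Hilbert spaces, called blocks, and $\bx=(x_i)_{1\le i\le d}$. The class $\Gamma_0(X)$ consists of the proper lower semicontinuous convex functions on $X$. For $W=\bigoplus_iw_i\mathrm{Id}_i$ we write $\norm{\bx}_W^2=\sum_iw_i\norm{x_i}^2$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Each section specifies what the constants may depend on. They never depend on $n$ or on an iteration index. For $n\ge2$ we set
\[
\tau_n=n^{-1/4}\quad\text{if }\nu=1,\qquad
\tau_n=\Big(\frac{\log n}{n}\Big)^{1/4}\quad\text{if }\nu\in\left]0,1\right[.
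\]

\section{Lower Bounds for AdaGrad-Diff without Convexity}\label{sec:lower}

\subsection{The Scheme and the Problem Classes}

\begin{algorithm}[AdaGrad-Diff with exact gradients]\label{alg}
Let $\bx^0\in\bX$, $\eta,\varepsilon>0$ and $\bg^{-1}=0$. For $k=0,1,\dots$, set $\bg^k=\nabla f(\bx^k)$ and
\begin{gather}
v_i^k=\Big(\sum_{j=0}^k\norm{g_i^j-g_i^{j-1}}^2\Big)^{1/2},\qquad
w_i^k=\varepsilon+v_i^k,\qquad W_k=\bigoplus_{i=1}^dw_i^k\mathrm{Id}_i,\label{eq:weights}\\
\bx^{k+1}=\argmin_{\bx\in\bX}\Big\{\pair{\bg^k}{\bx}+\varphi(\bx)+\frac1{2\eta}\norm{\bx-\bx^k}_{W_k}^2\Big\}.\notag
\end{gather}
\end{algorithm}

We omit the block index when $d=1$. A single constant $M$ will bound all the problem data.

\begin{assumption}\label{ass:smooth}
The function $f\colon\bX\to\R$ is differentiable, $\nu\in\left]0,1\right]$, and $\norm{\nabla f(\bx)-\nabla f(\by)}\le M\norm{\bx-\by}^\nu$ for all $\bx,\by$. Moreover, $\varphi(\bx)=\sum_i\varphi_i(x_i)$ with $\varphi_i\in\Gamma_0(X_i)$, the value $F_\star=\inf F$ is finite, $F(\bx^0)-F_\star\le M$, and $\norm{\nabla f(\bx^0)}\le M$.
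\end{assumption}

\begin{assumption}[Bounded iterates]\label{ass:bounded}
$\norm{\bx^k-\bx^l}\le M$ for all $k,l\in\N$.
\end{assumption}

\begin{assumption}[Star-convexity]\label{ass:star}
There is $\bx^\star\in\argmin F$ such that $\norm{\bx^0-\bx^\star}\le M$ and $f(\bx)-f(\bx^\star)\le\pair{\nabla f(\bx)}{\bx-\bx^\star}$ for all $\bx$.
\end{assumption}

The gradient mapping is $\bG^k=W_k(\bx^k-\bx^{k+1})/\eta$. It equals $\nabla f(\bx^k)$ when $\varphi=0$. We study
\[
\cG_n=\min_{0\le k<n}\norm{\bG^k}^2,\qquad
\cE_n=\min_{0\le k<n}F(\bx^k)-F_\star,\qquad
S_n=\sum_{k=1}^n\norm{\bg^k-\bg^{k-1}}^2.
\]
The convex analysis bounds the mean of the gaps and then passes to the averaged iterate by Jensen's inequality. That last step is unavailable here, so we measure progress at the iterates.

\emph{In the rest of this section, $\varphi=0$, $\eta=1$, and $\varepsilon\in\left]0,1/2\right]$ is arbitrary.} Constants depend only on $\nu$, $d$ and, where they appear, $m$, $\alpha$ and $B$. In particular, they do not depend on $\varepsilon$. An \emph{instance} is a pair $(f,\bx^0)$ satisfying Assumption~\ref{ass:smooth} with $M\lesssim1$. We call it \emph{bounded} or \emph{star-convex} if it also satisfies Assumption~\ref{ass:bounded} or~\ref{ass:star}, respectively.

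\begin{remark}\label{rk:scaling}
This normalization loses no generality. If $(\bx^k)$ is the trajectory for $f$ with parameters $(1,\varepsilon)$ and $\lambda,\eta>0$, then $(\eta\bx^k)$ is the trajectory for $\lambda\eta f(\cdot/\eta)$ with parameters $(\eta,\lambda\varepsilon)$. Also, a bounded trajectory is unchanged if $\varphi$ is replaced by the indicator of a product of large balls. The bounded examples thus apply to problems with bounded domain as well.
\end{remark}

\subsection{Tools for the Construction}

The first lemma concerns a single block. It says that any sequence of short steps is produced by suitable gradients, and that the weight reacts only to changes between consecutive steps.

\begin{lemma}\label{lem:steps}
Let $(u^k)_{k\in\N}$ be vectors with $\norm{u^0}=1-\varepsilon$ and $\norm{u^k}\le1/2$ for $k\ge1$. There are numbers $1=w^0\le w^1\le\cdots$, with $w^k$ determined by $u^0,\dots,u^k$, which are the weights \eqref{eq:weights} of the sequence $g^k:=w^ku^k$. Moreover, $w^1\le4$ and
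\begin{equation}\label{eq:ratio}
(\forall\,k\ge1)\qquad\tfrac1{12}\norm{u^k-u^{k-1}}^2\le\frac{w^k}{w^{k-1}}-1\le4\norm{u^k-u^{k-1}}^2.
\end{equation}
\end{lemma}

Consequently, if $u^k=x^k-x^{k+1}$ and $\nabla f(x^k)=g^k$ for all $k$, then Algorithm~\ref{alg} generates $(x^k)$. To find such an $f$ we must keep the points apart, and we do so by placing them on the following curve. Set $Y_m=\R^{2m+3}$ for integers $m\ge1$, $Y_\infty=L^2(\R)$, and $1/\infty=0$.

\begin{lemma}\label{lem:curve}
Let $m\in\{1,2,\dots\}\cup\{\infty\}$. There are $\kappa>0$ and a $C^2$ curve $c$ from $\left[1,+\infty\right[$ to the unit sphere of $Y_m$, with $c'$ and $c''$ bounded, such that for $1\le t<t'$
\begin{equation}\label{eq:separation}
\norm{c(t')-c(t)}\ge
\begin{cases}\kappa\,(t'-t)&\text{if }t'-t\le1,\\ \kappa\,t^{-1/m}&\text{if }t'-t\ge1.\end{cases}
\end{equation}
If $m$ is finite, the last coordinate of $c(t)$ is $\sin(t^{-1/m}/2)$.
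\end{lemma}

Given speeds $1\ge s_1\ge s_2\ge\dots>0$, we sample the curve by setting
\begin{equation}\label{eq:sampling}
t_1=1,\qquad t_{k+1}=t_k+s_k,\qquad u^k=c(t_k)-c(t_{k+1})\qquad(k\ge1).
\end{equation}
Then $t_k\le k$ and, with constants depending only on $m$,
\begin{equation}\label{eq:second}
\norm{u^k}\asymp s_k,\qquad s_k^2\lesssim\norm{u^{k+1}-u^k}\lesssim s_k^2+(s_k-s_{k+1}).
\end{equation}
The last upper bound is Taylor's formula at $t_{k+1}$. The corresponding lower bound holds because, on the unit sphere, $2\pair{u^{k+1}-u^k}{c(t_{k+1})}=\norm{u^{k+1}}^2+\norm{u^k}^2$.

We use two interpolation results, one for star-convex functions and one for general functions.

\begin{lemma}\label{lem:star}
Let $(x^k,g^k)$ be a finite or infinite sequence of pairs in a Euclidean space, with $x^k\ne0$. Set $y^k=x^k/\norm{x^k}$ and $h^k=g^k/\norm{x^k}^\nu$. Suppose that there are $B\ge1$ and $\rho_k\in\left]0,1\right]$ such that, for all $k$ and all $l\ne k$,
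\begin{equation}\label{eq:starcond}
\norm{y^k-y^l}\ge\frac{\rho_k}B,\qquad\norm{h^k}\le B\rho_k^\nu,\qquad
\frac{\rho_k\norm{h^k}}B\le\pair{h^k}{y^k}\le B\rho_k^{1+\nu}.
\end{equation}
Then there is a function $f\ge0$, positively homogeneous of degree $1+\nu$, whose gradient is $\nu$-H\"older with a constant depending only on $B$ and $\nu$, and such that $\nabla f(x^k)=g^k$ for all $k$.
\end{lemma}

By Euler's identity, $\pair{\nabla f(x)}{x}=(1+\nu)f(x)$. Hence this $f$ is star-convex with respect to its minimizer $0$, and $f(x^k)=\pair{g^k}{x^k}/(1+\nu)$.

\begin{fact}[Whitney--Glaeser theorem in Hilbert spaces, \citealp{azagra}]\label{fact:whitney}
Let $E$ be a subset of a Hilbert space $X$. Let $\phi\colon E\to\R$ and $G\colon E\to X$ satisfy, for all $x,y\in E$,
\[
\norm{G(x)-G(y)}\le B\norm{x-y}^\nu,\qquad
\abs{\phi(y)-\phi(x)-\pair{G(x)}{y-x}}\le B\norm{x-y}^{1+\nu}.
\]
Then there is a differentiable $f\colon X\to\R$ with $f=\phi$ and $\nabla f=G$ on $E$, whose gradient is $\nu$-H\"older with a constant depending only on $B$ and $\nu$.
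\end{fact}

\subsection{Star-convex Examples with One Block}

\begin{theorem}[Bounded Iterates]\label{thm:lower-one}
Let $d=1$ and $\bX=\R^{11}$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\nu<1$, there is a bounded star-convex instance with $\cE_n\gtrsim n^{-(1+\nu)/4}$ and $\cG_n\gtrsim n^{-\nu/2}$ for all $n\ge1$.
\item If $\nu=1$, then for every $n\ge1$ there is a bounded star-convex instance with $\cE_n\gtrsim n^{-1/2}$ and $\cG_n\gtrsim n^{-1/2}$. For every $\alpha\in\left]1/2,2/3\right]$, a single such instance has $\cE_n\gtrsim n^{-\alpha}$ and $\cG_n\gtrsim n^{-\alpha}$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m=4$ and $x^k=c(t_k)$ for $k\ge1$, as in \eqref{eq:sampling}. The speeds will be at most a small constant $\theta\le1/2$, so that $\norm{u^k}\le1/2$. Regard the last basis vector as the north pole. Then $x^1$ has latitude $1/2$ and the later points have smaller latitude. Let $x^0$ be the point north of $x^1$ on its meridian with $\norm{x^0-x^1}=1-\varepsilon$. Its latitude lies in $[1,\pi/2]$, so $\norm{x^0-x^k}\ge1/3$ for $k\ge1$. Set $u^0=x^0-x^1$, and take $w^k$ and $g^k$ from Lemma~\ref{lem:steps}.

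\smallskip\noindent\textbf{Step 1}. Suppose that the speeds satisfy
\begin{equation}\label{eq:target}
s_k\lesssim k^{-1/4}\qquad\text{and}\qquad w^k\asymp s_k^{\nu-1}.
\end{equation}
For $1\le k<l$, \eqref{eq:separation} gives $\norm{x^l-x^k}\ge\kappa\min\{s_k,k^{-1/4}\}\gtrsim s_k\ge s_l$. Moreover, with $s_0=1$,
\[
(\forall\,k\in\N)\qquad\norm{g^k}=w^k\norm{u^k}\asymp s_k^\nu,\qquad
\pair{g^k}{x^k}=\tfrac12w^k\norm{u^k}^2\asymp s_k^{1+\nu}.
\]
So Lemma~\ref{lem:star} applies with $\rho_k=s_k$. It gives a bounded star-convex instance with trajectory $(x^k)$ and
\begin{equation}\label{eq:values}
f(x^k)-F_\star\asymp s_k^{1+\nu},\qquad\norm{\nabla f(x^k)}^2\asymp s_k^{2\nu}.
\end{equation}

\noindent\textbf{Step 2}. Let $\nu=1$. Take $s_k=\theta n^{-1/4}\min\{1,(n/k)^{1/3}\}$ for the first claim of (ii), and $s_k=\theta k^{-\alpha/2}$ for the second. In both cases $s_k\le k^{-1/4}$, $s_k-s_{k+1}\le s_k/k\lesssim s_k^2$, and $\sum_ks_k^4\lesssim1$. By \eqref{eq:ratio} and \eqref{eq:second}, $w^k\asymp1$. Thus \eqref{eq:target} holds, and \eqref{eq:values} gives (ii).

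\smallskip\noindent\textbf{Step 3}. Let $\nu<1$. Since $w^k$ is determined by $s_1,\dots,s_k$, we may define
\[
s_1=\theta,\qquad s_{k+1}=\theta\,(w^1/w^k)^{1/(1-\nu)}\qquad(k\ge1).
\]
These speeds are nonincreasing. We prove $s_k-s_{k+1}\le s_k^2$ by induction, using constants that do not depend on $\theta$. The case $k=1$ holds because $s_2=s_1$. If the claim holds for $k$, then $s_{k+1}\asymp s_k$, and \eqref{eq:ratio} and \eqref{eq:second} give $w^{k+1}/w^k-1\asymp s_{k+1}^4$. Since $s_{k+1}/s_{k+2}=(w^{k+1}/w^k)^{1/(1-\nu)}$, it follows that
\[
s_{k+1}-s_{k+2}\asymp s_{k+1}^5\qquad\text{and}\qquad s_{k+2}^{-4}-s_{k+1}^{-4}\asymp1.
\]
The first relation closes the induction when $\theta$ is small enough. Fix such a $\theta$. The second relation gives $s_k\asymp k^{-1/4}$, and by definition $w^k\asymp s_{k+1}^{\nu-1}\asymp s_k^{\nu-1}$. Thus \eqref{eq:target} holds, and \eqref{eq:values} gives (i).
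\end{proof}

If the trajectory may spiral outwards, it turns less and less, and much longer steps go undetected.

\begin{theorem}[No Boundedness Assumption]\label{thm:lower-log}
Let $d=1$, $\nu=1$ and $\bX=\R^5$. For every $n\ge2$ there is a star-convex instance with $\cE_n\gtrsim1/\log n$. For every $\alpha>1$, a single star-convex instance has $\cE_n\gtrsim(\log n)^{-\alpha}$ for all $n\ge2$, and $\norm{\bx^n}\to+\infty$.
\end{theorem}

\begin{proof}
Let $\theta>0$ be a small constant. For the first claim, let $\lambda(\xi)\equiv\theta(1+\log n)^{-1/2}$ and interpolate only at the indices $k\le n$. For the second, let $\lambda(\xi)=\theta(1+\log\xi)^{-\alpha/2}$ and use all indices. In both cases $\sum_{k\ge1}\lambda(k)^2/k\lesssim1$ over the indices used.

\smallskip\noindent\textbf{Step 1}. Take $m=1$ and $A=\max\{1,4/\kappa\}$. For real $\xi\ge1$, set
\[
t(\xi)=A\sqrt{\xi+A^2},\qquad R(\xi)=\lambda(\xi)t(\xi),\qquad y(\xi)=c(t(\xi)).
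\]
For $k\ge1$, let $y^k=y(k)$, $x^k=R(k)y^k$ and $u^k=x^k-x^{k+1}$. For $j=0,1,2$, the derivatives satisfy $\abs{R^{(j)}(\xi)}\lesssim\lambda(\xi)\xi^{1/2-j}$ and $\norm{y^{(j)}(\xi)}\lesssim\xi^{-j/2}$. Hence, with constants independent of $\theta$,
\[
\norm{u^k}\lesssim\lambda(k),\qquad\norm{u^{k+1}-u^k}\lesssim\lambda(k)/\sqrt k.
\]
Fix $\theta$ so small that $\norm{u^k}\le1/2$ and $\norm{x^1}\le1/10$. Let $u^0$ be $1-\varepsilon$ times the last basis vector, and let $x^0=x^1+u^0$. Lemma~\ref{lem:steps} gives $g^k=w^ku^k$ with $w^k\asymp1$.

\smallskip\noindent\textbf{Step 2}. Let $k\ge1$, $t=t(k)$ and $t'=t(k+1)$. The increment $t'-t=A^2/(t+t')$ lies between $A^2/(2t')$ and $A^2/t'\le1$. Since $\lambda$ is nonincreasing, \eqref{eq:separation} gives
\[
\pair{u^k}{y^k}=R(k)-R(k+1)+\frac{R(k+1)}2\norm{y^{k+1}-y^k}^2
\ge\frac{\lambda(k+1)}{t'}\Big(\frac{\kappa^2A^4}8-A^2\Big)\gtrsim\frac{\lambda(k)}{\sqrt k}.
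\]
The same identity and the derivative bounds give $\pair{u^k}{y^k}\lesssim\lambda(k)/\sqrt k$. Therefore $h^k=g^k/R(k)$ satisfies $\norm{h^k}\lesssim k^{-1/2}$ and $\pair{h^k}{y^k}\asymp1/k$. For $l>k$ we also have $\norm{y^l-y^k}\ge\kappa\min\{t'-t,1/t\}\gtrsim k^{-1/2}$.

The last coordinate of $y^0=x^0/\norm{x^0}$ exceeds $9/10$, while that of $y^k$, $k\ge1$, lies in $[0,1/2]$. Also $\norm{x^0}\asymp\norm{g^0}\asymp\pair{g^0}{y^0}\asymp1$. So \eqref{eq:starcond} holds with $\rho_0=1$ and $\rho_k=k^{-1/2}$. The function given by Lemma~\ref{lem:star} satisfies $f(x^0)\asymp1$ and $f(x^k)=\pair{g^k}{x^k}/2\asymp\lambda(k)^2$. Since $\norm{x^k}\asymp\lambda(k)\sqrt k$, both claims follow.
\end{proof}

\subsection{The Example with Several Blocks}

Let $m\ge8$ be an integer or $m=\infty$, and let $\bX=Y_m\oplus Z$ with $Z=\R^2$. We split $Y_m$ orthogonally into finitely many nonzero blocks in any way. We treat $Z$ either as one block or as two coordinate blocks. This covers every $d\ge2$. It also covers the coordinate-wise method in $\R^{2m+5}$, which is $\R^{21}$ for $m=8$.

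\begin{proposition}\label{prop:blocks}
Let $(\sigma_k)_{k\ge1}$ be nonincreasing, with $\sigma_1=1$ and $(k^{1/3}\sigma_k)$ nondecreasing. Suppose that
\begin{equation}\label{eq:budget}
(\forall\,k\ge1)\qquad\sum_{j=1}^k\sigma_j^4\le B\big(1+(1-\nu)\log k\big).
\end{equation}
Set $a_k=\min\{k^{-\nu/m},\,k^{1/4}\sigma_k^{1/2+\nu}\}$. Then there is a bounded instance such that $\norm{\bg^0}\ge1$ and
\[
(\forall\,k\ge1)\qquad f(\bx^k)=f(\bx^0),\qquad\norm{\bg^k}\gtrsim a_k,\qquad\norm{\bg^{k+1}-\bg^k}\ge\sigma_k^\nu.
\]
\end{proposition}

\begin{proof}
We construct $\bx^k=(y^k,z^k)$ and $\bg^k=(g_Y^k,g_Z^k)$, and then interpolate. The hypotheses give $k\sigma_k^4\le B(1+\log k)$ and
\begin{equation}\label{eq:profile}
k^{-1/3}\le\sigma_k\lesssim k^{-1/5},\qquad
0\le\log\frac{\sigma_k}{\sigma_{k+1}}\le\frac1{3k},\qquad
\Big\lvert\log\frac{a_{k+1}}{a_k}\Big\rvert\le\frac1k.
\end{equation}
Since $m\ge8$, we deduce
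\begin{equation}\label{eq:dominant}
\frac{a_k}{\sigma_k^\nu}=\min\big\{(k^{1/m}\sigma_k)^{-\nu},\,k^{1/4}\sigma_k^{1/2}\big\}\gtrsim k^{3\nu/40}.
\end{equation}

\noindent\textbf{Step 1} (the motion in $Y_m$). Let $s_k=\theta\sigma_k$, with $\theta\in\left]0,1\right]$, and let $y^k=c(t_k)$ for $k\ge1$, as in \eqref{eq:sampling}. In each block, choose $u_i^0$ of norm $1-\varepsilon$ in the direction of $y_i^1$, or in any direction if $y_i^1=0$. Then $y^0=y^1+u^0$ has norm at least $3/2$.

By \eqref{eq:profile}, $s_k-s_{k+1}\le\theta\sigma_k/k\le\theta\sigma_k^2$. So \eqref{eq:second} gives $\norm{u^{k+1}-u^k}\le C_0\theta\sigma_k^2$, where $C_0$ depends only on $m$. Fix $\theta$ so small that $4C_0^2\theta^2B\le1/5$ and $\norm{u^k}\le1/2$ for $k\ge1$. Apply Lemma~\ref{lem:steps} in each block of $Y_m$, and call $g_Y^k$ the resulting vectors. By \eqref{eq:ratio} and \eqref{eq:budget}, their weights satisfy
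\[
1\le w_i^k\le4\exp\Big(4C_0^2\theta^2\sum_{j=1}^{k-1}\sigma_j^4\Big)\lesssim k^{(1-\nu)/5}\lesssim\sigma_k^{\nu-1}.
\]
Hence
\begin{equation}\label{eq:gY}
(\forall\,k\ge1)\qquad\sigma_k\lesssim\norm{g_Y^k}\lesssim\sigma_k^\nu.
\end{equation}

\noindent\textbf{Step 2} (the gradients in $Z$). Identify $Z$ with $\mathbb C$. For $k\ge1$, set
\[
q_k=a_k/s_k,\qquad h^k=q_k\,(e^{\im t_{k+1}}-e^{\im t_k}).
\]
Then $a_k/2\le\abs{h^k}\le a_k\le1$ and $\abs{h^k-\im a_ke^{\im t_k}}\le s_k$. Also $\abs{a_{k+1}-a_k}\lesssim1/k\le\sigma_k$. Hence $\abs{h^{k+1}-h^k}\le C_1\sigma_k$ for a constant $C_1$. Define
\[
g_Z^0=1+\im,\qquad g_Z^k=h^k+(-1)^k(C_1+1)\,\sigma_k^\nu\,(1+\im)\qquad(k\ge1).
\]
For $k\ge1$, both real coordinates of $g_Z^{k+1}-g_Z^k$ have modulus at least $\sigma_k^\nu$, and $\abs{g_Z^{k+1}-g_Z^k}\lesssim\sigma_k^\nu$. Thus, for each block $i$ of $Z$, the quantities defined by \eqref{eq:weights} satisfy
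\begin{equation}\label{eq:wZ}
w_i^k\ge v_i^k\ge b_k:=\sqrt k\,\sigma_k^\nu,\qquad
0\le\frac1{w_i^k}-\frac1{w_i^{k+1}}\le\frac{\abs{g_Z^{k+1}-g_Z^k}^2}{2b_k^3}\lesssim\frac1{kb_k}.
\end{equation}
By \eqref{eq:dominant} and \eqref{eq:gY}, $\norm{\bg^k}\lesssim a_k$. By \eqref{eq:dominant} again, there is a constant $k_0$ such that $\abs{g_Z^k}\ge a_k/4$ for $k\ge k_0$. For $1\le k<k_0$, \eqref{eq:gY} gives $\norm{g_Y^k}\gtrsim k_0^{-1/3}\gtrsim a_k$. Therefore $\norm{\bg^k}\asymp a_k$ for all $k\ge1$.

\smallskip\noindent\textbf{Step 3} (boundedness). Let $z^0=0$ and $z_i^{k+1}=z_i^k-g_{Z,i}^k/w_i^k$. The oscillating part of $g_Z^k$ contributes to $z_i^k$ an alternating sum whose terms are bounded and nonincreasing in modulus. This contribution is bounded. For the part $h^k$, note that $q_k/b_k\lesssim k^{-1/4}\sigma_k^{-1/2}\le k^{-1/12}$. By \eqref{eq:profile} and \eqref{eq:wZ},
\[
\frac{q_k}{w_i^k}\lesssim1,\qquad
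\Big\lvert\frac{q_{k+1}}{w_i^{k+1}}-\frac{q_k}{w_i^k}\Big\rvert\lesssim\frac{q_k}{kb_k}\lesssim k^{-13/12}.
\]
Summation by parts shows that the partial sums of $\sum_k(q_k/w_i^k)(e^{\im t_{k+1}}-e^{\im t_k})$ are bounded. Hence $\norm{\bx^k}\lesssim1$.

\smallskip\noindent\textbf{Step 4} (compatibility). Let $0\le k<l$ and $r=\norm{\bx^l-\bx^k}$, so that $r\ge\norm{y^l-y^k}>0$. We claim that
\begin{equation}\label{eq:compat}
\norm{\bg^l-\bg^k}\lesssim r^\nu\qquad\text{and}\qquad\abs{\pair{\bg^k}{\bx^l-\bx^k}}\lesssim r^{1+\nu}.
\end{equation}
If $k=0$, then $r\ge1/2$ and both gradients are bounded. If $k\ge1$ and $t_l-t_k\ge1$, then $r\ge\kappa k^{-1/m}$ and $a_k,a_l\le k^{-\nu/m}$. In both cases $\norm{\bg^k}+\norm{\bg^l}\lesssim r^\nu$, which implies \eqref{eq:compat}.

It remains to consider $k\ge1$ and $T:=t_l-t_k=\theta\sum_{j=k}^{l-1}\sigma_j<1$. Here $r\gtrsim T\gtrsim\sigma_k$. From $\theta(l-k)l^{-1/3}\le T<1$ we get $l\lesssim k$. So \eqref{eq:profile} gives $a_j\asymp a_k$ for $k\le j\le l$. By \eqref{eq:gY} and Step~2,
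\[
\norm{\bg^l-\bg^k}\lesssim\sigma_k^\nu+\abs{h^l-h^k}\lesssim T^\nu+T\lesssim r^\nu.
\]
Moreover, $\abs{z^{j+1}-z^j}\lesssim a_j/b_j$, and $a_j^2/b_j\le\sigma_j^{1+\nu}$ by the definition of $a_j$. Thus
\[
\abs{\pair{\bg^k}{\bx^l-\bx^k}}\lesssim\sigma_k^\nu r+a_k\sum_{j=k}^{l-1}\frac{a_j}{b_j}
\lesssim r^{1+\nu}+\sum_{j=k}^{l-1}\sigma_j^{1+\nu}\lesssim r^{1+\nu}+T^{1+\nu}\lesssim r^{1+\nu}.
\]
This proves \eqref{eq:compat}. Its two inequalities also give $\abs{\pair{\bg^l}{\bx^k-\bx^l}}\lesssim r^{1+\nu}$.

\smallskip\noindent\textbf{Step 5} (interpolation). Apply Fact~\ref{fact:whitney} with $E=\{\bx^k\mid k\in\N\}$, $\phi=0$ and $G(\bx^k)=\bg^k$. Multiply the extension by a fixed smooth radial cutoff with bounded support, equal to $1$ on an open ball containing $E$. The product $f$ has a $\nu$-H\"older gradient with constant $\lesssim1$, and $\abs f\lesssim1$. It still satisfies $f(\bx^k)=0$ and $\nabla f(\bx^k)=\bg^k$. By construction $\bx^{k+1}=\bx^k-W_k^{-1}\bg^k$, so Algorithm~\ref{alg} generates $(\bx^k)$.
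\end{proof}

\begin{theorem}[Several Blocks]\label{thm:lower-blocks}
Let $\bX=Y_m\oplus\R^2$ be split as above.
\begin{enumerate}[label={\rm(\roman*)}]
\item For every sufficiently large $n$ there is a bounded instance with $S_n\gtrsim n\tau_n^{2\nu}$. If $\nu=1$, or if $\nu>1/2$ and $m>8\nu/(2\nu-1)$, it also satisfies $\cG_n\gtrsim\sqrt n\,\tau_n^{1+2\nu}$.
\item If $\nu=1$ and $\alpha\in\left]1/4,1/2\right]$, a single bounded instance has $\cG_n\gtrsim n^{-\alpha}$ for all $n\ge1$, and $S_n\to+\infty$.
\item If $\nu<1$, a single bounded instance has $\cG_n\gtrsim\min\{n^{-2\nu/m},n^{-(2\nu-1)/4}\}$ for all $n\ge1$. In particular, $\inf_k\norm{\nabla f(\bx^k)}>0$ if $\nu\le1/2$ and $m=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii) and (iii), apply Proposition~\ref{prop:blocks} with $\sigma_k=k^{-(1+2\alpha)/6}$ and $\sigma_k=k^{-1/4}$, respectively. For (i), let $\beta=1/(2+4\nu)$ if $\nu>1/2$, and $\beta=0$ otherwise. Set
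\[
\sigma_k=\max\Big\{k^{-1/3},\ \tau_n\min\big\{(n/k)^\beta,(n/k)^{1/3}\big\}\Big\}.
\]
Both monotonicity conditions hold. Since $\beta<1/4$, we have $\sigma_1=1$ for large $n$, and
\[
\sum_{j=1}^k\sigma_j^4\lesssim1+n\tau_n^4\min\{1,(k/n)^{1-4\beta}\}.
\]
If $\nu=1$, the right-hand side is at most $2$. If $\nu<1$, then $n\tau_n^4=\log k+\log(n/k)$, so it is $\lesssim1+\log k$. Hence \eqref{eq:budget} holds with $B$ depending only on $\nu$.

For $k\le n$ we have $\sigma_k\ge\tau_n$, so $S_n\ge(n-1)\tau_n^{2\nu}$. If $\nu>1/2$, the choice of $\beta$ gives $a_k^2\ge\min\{n^{-2\nu/m},\sqrt n\,\tau_n^{1+2\nu}\}$ for $k\le n$. Under the stated conditions on $m$, the minimum equals its second entry for large $n$.
\end{proof}

\section{Matching Convergence Rates}\label{sec:rates}

We return to problem \eqref{eq:problem} with arbitrary $\eta,\varepsilon>0$. \emph{From now on Assumption~\ref{ass:smooth} is in force, $n\ge2$, and constants depend only on $M,\nu,d,\eta,\varepsilon$.}

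\begin{theorem}[Any Number of Blocks]\label{thm:upper-blocks}
Under Assumption~\ref{ass:bounded},
\[
S_n\lesssim n\tau_n^{2\nu}\qquad\text{and}\qquad\frac1n\sum_{k=0}^{n-1}\norm{\bG^k}^2\lesssim\sqrt n\,\tau_n^{1+2\nu}.
\]
If Assumption~\ref{ass:star} also holds, then $\frac1n\sum_{k=0}^{n-1}(F(\bx^k)-F_\star)\lesssim\tau_n^{1+\nu}$.
\end{theorem}

\begin{theorem}[One Block]\label{thm:upper-one}
Let $d=1$. Under Assumption~\ref{ass:bounded},
\[
S_n\lesssim n^{1-\nu}\qquad\text{and}\qquad\frac1n\sum_{k=0}^{n-1}\norm{\bG^k}^2\lesssim n^{-\nu/2}.
\]
If Assumption~\ref{ass:star} also holds, then $\frac1n\sum_{k=0}^{n-1}(F(\bx^k)-F_\star)\lesssim n^{-(1+\nu)/4}$.
\end{theorem}

\begin{theorem}[No Boundedness Assumption]\label{thm:upper-log}
Let $d=1$, $\nu=1$ and $\varphi=0$. Under Assumption~\ref{ass:star}, $\cE_n\lesssim1/\log n$.
\end{theorem}

\begin{corollary}[Exact Worst-case Orders]
Fix $\nu,d,\eta,\varepsilon$, and let $M$ be large enough. For each entry of Table~\ref{tab}, the supremum of the listed quantity over all Hilbert spaces and all problems in the listed setting has exactly the listed order as $n\to+\infty$.
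\end{corollary}

\begin{proof}
The upper bounds are the three theorems above, together with $\cG_n\le\norm{\bG^0}^2\lesssim1$. The lower bounds are Theorems~\ref{thm:lower-one}, \ref{thm:lower-log} and~\ref{thm:lower-blocks}, rescaled as in Remark~\ref{rk:scaling}.
\end{proof}

\begin{remark}
For $\nu=1$, some lower bound on $M$ is necessary. If $\varepsilon\ge2\eta M$, inequality \eqref{eq:basic} below shows that the squared steps are summable. The weights are then bounded and $\cG_n=\cO(1/n)$. Such a choice of $\varepsilon$ requires knowing the smoothness constant. By Remark~\ref{rk:scaling}, the lower bounds apply to $L$-smooth functions whenever $\varepsilon/(\eta L)$ is below a positive constant, and they do not weaken as $\varepsilon\to0$.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

Set $e_k=F(\bx^k)-F_\star$, $r_k=\norm{\bx^{k+1}-\bx^k}$ and $\Delta_k=\norm{\bg^k-\bg^{k-1}}$. Let $r_{i,k}$ and $\Delta_{i,k}$ be the corresponding norms in block $i$. The decrease predicted by the linear model of $f$ is
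\[
p_{i,k}=\pair{g_i^k}{x_i^k-x_i^{k+1}}+\varphi_i(x_i^k)-\varphi_i(x_i^{k+1}),\qquad
p_k=\sum_{i=1}^dp_{i,k},\qquad Q_n=\sum_{k=0}^{n-1}p_k.
\]
The optimality condition of the update reads $G_i^k-g_i^k\in\partial\varphi_i(x_i^{k+1})$. Together with the H\"older continuity of $\nabla f$, it gives
\begin{equation}\label{eq:basic}
p_{i,k}\ge\frac{w_i^k}\eta r_{i,k}^2,\qquad
\norm{\bG^k}^2\le\frac{\max_iw_i^k}\eta\,p_k,\qquad
p_k\le e_k-e_{k+1}+Mr_k^{1+\nu}.
\end{equation}
Under Assumption~\ref{ass:bounded} we have $\norm{\bg^k}\lesssim1$, hence $\Delta_k\lesssim1$ and $w_i^n\lesssim\sqrt n$. The next lemma expresses that a bounded trajectory has to turn.

\begin{lemma}\label{lem:parts}
Let Assumption~\ref{ass:bounded} hold. For every block $i$ and every $\omega>0$,
\begin{equation}\label{eq:parts}
\sum_{k<n:\ w_i^k\le\omega}p_{i,k}\lesssim1+\omega\sqrt n
\qquad\text{and}\qquad
\sum_{k<n}r_{i,k}^2\lesssim\sqrt{n\log n}.
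\end{equation}
\end{lemma}

\begin{proof}
For $x\in\{x_i^l\mid l\in\N\}$, define
\[
H_k(x)=\sup_{l\in\N}\big[\pair{g_i^k}{x-x_i^l}+\varphi_i(x)-\varphi_i(x_i^l)\big]\ge0.
\]
Replace the $i$-th block of $\bx^0$ by $x_i^l$. The value of $F$ at the resulting point is at least $F_\star$, so the H\"older continuity of $\nabla f$ gives $H_0(x_i^0)\le M+M^{2+\nu}$. Moreover, $H_k\le H_{k-1}+M\Delta_{i,k}$. Thus every $H_k$ is finite, and $p_{i,k}=H_k(x_i^k)-H_k(x_i^{k+1})$.

Let $(\lambda_k)$ be nonnegative and nonincreasing. For $k\ge1$,
\[
\lambda_kp_{i,k}\le\lambda_{k-1}H_{k-1}(x_i^k)-\lambda_kH_k(x_i^{k+1})+M\lambda_k\Delta_{i,k}.
\]
Summing and using the Cauchy--Schwarz inequality, we obtain
\[
\sum_{k<n}\lambda_kp_{i,k}\lesssim\lambda_0+\sqrt n\,\Big(\sum_{k<n}\lambda_k^2\Delta_{i,k}^2\Big)^{1/2}.
\]
If $\lambda_k$ is $1$ for $w_i^k\le\omega$ and $0$ otherwise, the last sum is at most $\omega^2$. This gives the first bound. If $\lambda_k=1/w_i^k$, the last sum is at most
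\[
\sum_{k<n}\frac{\Delta_{i,k}^2}{\varepsilon^2+(v_i^k)^2}\le\log\Big(1+\frac{(v_i^n)^2}{\varepsilon^2}\Big)\lesssim\log n,
\]
and the second bound follows from \eqref{eq:basic}.
\end{proof}

\begin{lemma}\label{lem:gap}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:star}, $\sum_{k<n}e_k\lesssim Q_n+\sqrt n$.
\end{lemma}

\begin{proof}
Add $f(\bx^k)-f(\bx^\star)\le\pair{\bg^k}{\bx^k-\bx^\star}$ and $\varphi(\bx^{k+1})-\varphi(\bx^\star)\le\pair{\bG^k-\bg^k}{\bx^{k+1}-\bx^\star}$. This gives
\[
e_k\le p_k+\pair{\bG^k}{\bx^{k+1}-\bx^\star}
\le p_k+\frac1{2\eta}\big(\norm{\bx^k-\bx^\star}_{W_k}^2-\norm{\bx^{k+1}-\bx^\star}_{W_k}^2\big).
\]
The weights are nondecreasing and $\norm{\bx^k-\bx^\star}\le2M$. So the differences in parentheses sum to at most $4M^2\sum_iw_i^n\lesssim\sqrt n$.
\end{proof}

\subsection{Convergence rates for any number of blocks}

\begin{proof}[Proof of Theorem~\ref{thm:upper-blocks}]
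We first show that $P:=\sum_{k<n}r_k^2\lesssim n\tau_n^2$. For $\nu<1$ this is \eqref{eq:parts}. For $\nu=1$, write $P=P'+P''$, where $P'$ collects the terms $r_{i,k}^2$ with $w_i^k\le2\eta M$. Since $r_{i,k}^2\le\eta p_{i,k}/\varepsilon$, \eqref{eq:parts} gives $P'\lesssim\sqrt n$. By \eqref{eq:basic},
\[
2MP''\le Q_n\le M+M(P'+P'').
\]
Hence $P''\le1+P'$ and $P\lesssim\sqrt n$.

Jensen's inequality now gives $\sum_{k<n}r_k^q\lesssim n\tau_n^q$ for $q\in\left]0,2\right]$. Therefore
\[
S_n\le M^2\sum_{k<n}r_k^{2\nu}\lesssim n\tau_n^{2\nu},\qquad
Q_n\le M+M\sum_{k<n}r_k^{1+\nu}\lesssim n\tau_n^{1+\nu}.
\]
The first bound yields $\max_iw_i^n\lesssim\sqrt n\,\tau_n^\nu$. By \eqref{eq:basic}, $\sum_{k<n}\norm{\bG^k}^2\lesssim\sqrt n\,\tau_n^\nu Q_n\lesssim n^{3/2}\tau_n^{1+2\nu}$. The last claim follows from Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Convergence rates for one block}

\begin{proof}[Proof of Theorem~\ref{thm:upper-one}]
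\textbf{Step 1}. We show that $\sup_ke_k\lesssim1$. Let $u=\bG^k-\bg^k\in\partial\varphi(\bx^{k+1})$, and suppose that $\varphi(\bx^{k+1})>\varphi(\bx^k)$. Then $\pair{u}{\bx^k-\bx^{k+1}}<0$, which for $d=1$ means $\pair{u}{u+\bg^k}<0$. Hence $\norm u\le\norm{\bg^k}$ and $\varphi(\bx^{k+1})\le\varphi(\bx^0)+M\norm{\bg^k}$. By induction, $\varphi(\bx^k)-\varphi(\bx^0)\le M\sup_j\norm{\bg^j}\lesssim1$ for all $k$. Also $f(\bx^k)-f(\bx^0)\le M^2+M^{2+\nu}$.

\smallskip\noindent\textbf{Step 2}. Let $\rho\in\left]0,1\right]$ and $\omega=2\eta M\rho^{\nu-1}$. Let $K$ be the number of indices $k<n$ with $w^k\le\omega$, and consider $K\le k<n$. If $p_k\ge2Mr_k^{1+\nu}$, then \eqref{eq:basic} gives $p_k\le2(e_k-e_{k+1})$.

Otherwise $r_k>0$ and $w^kr_k^{1-\nu}<2\eta M$. Since $w^k>\omega$, this forces $\nu<1$ and $r_k<\rho$. In this case $p_k\le2(e_k-e_{k+1})+2Mr_k^{1+\nu}$, where $r_k^{1+\nu}\le\rho^{1+\nu}$ and $w^kr_k^{1+\nu}\le2\eta M\rho^{2\nu}$.

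Summation by parts gives $\sum_{k=K}^{n-1}w^k(e_k-e_{k+1})\le w^n\sup_ke_k\lesssim\sqrt n$. Combining the two cases,
\begin{equation}\label{eq:late}
\sum_{k=K}^{n-1}p_k\lesssim1+n\rho^{1+\nu},\qquad
\sum_{k=K}^{n-1}w^kp_k\lesssim\sqrt n+n\rho^{2\nu}.
\end{equation}

\noindent\textbf{Step 3}. Take $\rho=n^{-1/4}$, so that $\omega\asymp n^{(1-\nu)/4}$. By \eqref{eq:parts}, $\sum_{k<K}p_k\lesssim n^{(3-\nu)/4}$, and hence $\sum_{k<K}w^kp_k\lesssim n^{1-\nu/2}$. Adding \eqref{eq:late}, we obtain $Q_n\lesssim n^{(3-\nu)/4}$ and $\sum_{k<n}w^kp_k\lesssim n^{1-\nu/2}$. The two rates follow from Lemma~\ref{lem:gap} and \eqref{eq:basic}.

\smallskip\noindent\textbf{Step 4}. Take instead $\rho=n^{-1/2}$, so that $\omega\asymp n^{(1-\nu)/2}$. Then \eqref{eq:basic} and \eqref{eq:late} give $\sum_{k=K}^{n-1}r_k^2\le(\eta/\omega)\sum_{k=K}^{n-1}p_k\lesssim1$. By H\"older's inequality,
\[
S_n\le\omega^2+\Delta_K^2+M^2\sum_{k=K}^{n-1}r_k^{2\nu}\lesssim n^{1-\nu}.\qedhere
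\]
\end{proof}

\subsection{Convergence rate without bounded iterates}

We use Hardy's inequality \citep[Theorem~326]{hardy}: for nonnegative numbers $\xi_j$, $\sum_{k=1}^N(\frac1k\sum_{j=1}^k\xi_j)^2\le4\sum_{j=1}^N\xi_j^2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper-log}]
Set $\gamma_k=\eta/w^k\le\eta/\varepsilon$, $R_k=\norm{\bx^k-\bx^\star}$ and $A_k=1+Q_k$. Here $p_k=\gamma_k\norm{\bg^k}^2$, and star-convexity gives $R_{k+1}^2\le R_k^2-2\gamma_ke_k+\gamma_kp_k$. Hence
\begin{equation}\label{eq:radius}
R_k^2+\sum_{j<k}\gamma_je_j\lesssim A_k.
\end{equation}
The numbers $I_k=\pair{\bg^k}{\bx^k-\bx^\star}$ are nonnegative and satisfy $I_{k+1}\le I_k-p_k+\Delta_{k+1}R_{k+1}$. Summing gives $A_k\le1+M^2+\sum_{j=1}^k\Delta_jR_j$. Since $R_j\lesssim\sqrt{A_k}$ for $j\le k$, and $A_k\ge1$, we conclude that
\begin{equation}\label{eq:A}
A_k\lesssim\Big(1+\sum_{j=1}^k\Delta_j\Big)^2.
\end{equation}
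Let $N=\lfloor\sqrt n\rfloor$, and let $K\le+\infty$ be the first index with $w^K>2\eta M$.

Suppose first that $K>N$. Then $\gamma_j\ge1/(2M)$ for $j\le N$, so \eqref{eq:radius} gives $k\cE_n\lesssim A_k$ for $k\le N$. By \eqref{eq:A} and Hardy's inequality,
\[
\cE_n\sum_{k=1}^N\frac1k\lesssim\sum_{k=1}^N\frac{A_k}{k^2}\lesssim1+\sum_{j=1}^N\Delta_j^2\le1+(2\eta M)^2.
\]
Thus $\cE_n\lesssim1/\log n$.

Suppose now that $K\le N$. Since $\nabla f(\bx^\star)=0$, we have $\norm{\bg^k}\le MR_k$ and $e_k\le MR_k^2$. If $K\ge1$, then \eqref{eq:A} and the Cauchy--Schwarz inequality give $A_{K-1}\lesssim N$. Moreover, $p_{K-1}\lesssim R_{K-1}^2\lesssim A_{K-1}$. So $A_K\lesssim N$, and this is trivially true for $K=0$ as well. By \eqref{eq:radius}, $e_K\lesssim N$ and $\Delta_K^2\lesssim N$.

For $k\ge K$, \eqref{eq:basic} gives $2Mr_k^2\le p_k\le2(e_k-e_{k+1})$. Hence $A_n\lesssim N$ and
\[
(v^n)^2\le(2\eta M)^2+\Delta_K^2+M^2\sum_{k\ge K}r_k^2\lesssim N.
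\]
Finally, \eqref{eq:radius} gives $\cE_n\lesssim A_nw^n/n\lesssim N^{3/2}/n\le n^{-1/4}\lesssim1/\log n$.
\end{proof}

\section{Conclusions}

Under convexity, gradient differences control the linearization error of each step. Without convexity they only detect that the trajectory turns. On bounded Lipschitz-smooth trajectories this still forces small gradients, but it takes order $\delta^{-4}$ iterations for one block and $\delta^{-8}$ for several. Star-convexity does not recover the convex rates. Accumulating gradient differences and accumulating gradient mappings both repair AdaGrad on convex composite problems, but only the second preserves its nonconvex rate.

\textbf{Future work.}
We have not tried to minimize the dimensions of the examples. For $\nu\le1/2$ our nonconvergent example is infinite-dimensional. In finite dimension we only exclude a positive rate exponent that is independent of the dimension, and the exact rate in a given dimension remains open. The upper bounds for $d\ge2$ use the separability of $\varphi$. Nonseparable regularizers, stochastic oracles and randomly initialized trajectories are not treated here.

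\appendix
\section{Missing proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
The choice $w^0=1$ is consistent with \eqref{eq:weights}, since $\varepsilon+\norm{u^0}=1$. Let $k\ge1$. The map
\[
w\mapsto\varepsilon+\big((v^{k-1})^2+\norm{wu^k-g^{k-1}}^2\big)^{1/2}
\]
is $1/2$-Lipschitz and sends $\left[w^{k-1},+\infty\right[$ into itself. Let $w^k$ be its unique fixed point. Set $a=\norm{u^k-u^{k-1}}\le3/2$ and $\Delta=\norm{g^k-g^{k-1}}$. We have $0\le w^k-w^{k-1}\le\Delta$ and
\[
g^k-g^{k-1}=w^{k-1}(u^k-u^{k-1})+(w^k-w^{k-1})u^k.
\]
Hence $\frac23aw^{k-1}\le\Delta\le2aw^{k-1}$, and in particular $w^k\le4w^{k-1}$. Since $\varepsilon\le1/2\le w^{k-1}/2$, it follows that $w^{k-1}\le v^k+v^{k-1}\le5w^{k-1}$. The identity $w^k-w^{k-1}=\Delta^2/(v^k+v^{k-1})$ now gives \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
For $m=\infty$, let $c(t)$ be the function $\xi\mapsto\pi^{-1/4}e^{-(\xi-t)^2/2}$. The derivatives of $c$ have constant norms, and $\norm{c(t+h)-c(t)}^2=2-2e^{-h^2/4}$. This gives the claim.

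Let $m$ be finite and $\zeta=2^{1/(m+1)}$. The numbers $1,\zeta,\dots,\zeta^m$ form a basis of a real number field of degree $m+1$. By a theorem of Perron \citep[see][Chapter~II]{schmidt}, such a basis is badly approximable, that is,
\[
\max_{1\le j\le m}\dist(q\zeta^j,\mathbb Z)\gtrsim q^{-1/m}\qquad\text{for all integers }q\ge1.
\]
For $h>0$, set $\mu(h)=\max_{0\le j\le m}\dist(h\zeta^j,\mathbb Z)$. If $h\le1/2$, then $\mu(h)\ge h$. If $h>1/2$, let $q\in[1,2h]$ be an integer nearest to $h$. Then $\abs{h-q}\le\mu(h)$, so $\dist(q\zeta^j,\mathbb Z)\le3\mu(h)$ for all $j\le m$. Thus $\mu(h)\gtrsim\min\{h,h^{-1/m}\}$ for every $h>0$. Define
\[
T(t)=\frac{(e^{2\pi\im\zeta^jt})_{0\le j\le m}}{\sqrt{m+1}}\in\mathbb C^{m+1},\qquad
\vartheta(t)=\frac{t^{-1/m}}2,\qquad
c(t)=\big(\cos\vartheta(t)\,T(t),\ \sin\vartheta(t)\big).
\]
This curve lies on the unit sphere of $\R^{2m+3}$ and has bounded first and second derivatives. Moreover, $\norm{T(t')-T(t)}\gtrsim\mu(t'-t)$ and
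\[
\norm{c(t')-c(t)}^2\ge\cos^2(1/2)\,\norm{T(t')-T(t)}^2+\big(\sin\vartheta(t)-\sin\vartheta(t')\big)^2.
\]
The first term gives \eqref{eq:separation} when $t'\le2t$, which includes the case $t'-t\le1$. The second term gives it when $t'>2t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
Fix a smooth radial function $\psi$ with values in $[0,1]$, equal to $1$ near $0$ and supported in the open unit ball. Define
\[
\phi_k(y)=\psi\Big(\frac{3B(y-y^k)}{\rho_k}\Big)\Big(\frac{\pair{h^k}{y^k}}{1+\nu}+\pair{h^k}{y-y^k}\Big).
\]
By \eqref{eq:starcond}, these functions have disjoint supports. On the support of $\phi_k$, the second factor is at least $\rho_k\norm{h^k}(\frac1{2B}-\frac1{3B})\ge0$. Also $\abs{\phi_k}\lesssim\rho_k^{1+\nu}$, $\norm{\nabla\phi_k}\lesssim\rho_k^\nu$ and $\norm{\nabla^2\phi_k}\lesssim\rho_k^{\nu-1}$. So the gradients $\nabla\phi_k$ are $\nu$-H\"older with a common constant.

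If the sequence is infinite, then $\rho_k\to0$ by compactness of the sphere. Hence $\phi=\sum_k\phi_k$ converges uniformly together with its gradient. Any two points meet at most two supports, so $\nabla\phi$ is bounded and $\nu$-H\"older.

Set $f(0)=0$ and $f(x)=\norm x^{1+\nu}\phi(x/\norm x)$ for $x\ne0$. Then $f\ge0$ is differentiable, $\nabla f(0)=0$, and $\nabla f(x)=\norm x^\nu H(x/\norm x)$ for $x\ne0$, where
\[
H(y)=\nabla\phi(y)+\big((1+\nu)\phi(y)-\pair{\nabla\phi(y)}{y}\big)y.
\]
The map $H$ is bounded and $\nu$-H\"older on the unit sphere. Since $H(y^k)=h^k$, we have $\nabla f(x^k)=g^k$. Finally, let $0<\norm x\le\norm{x'}$, with directions $y$ and $y'$. Then $\norm x\norm{y-y'}\le\norm{x-x'}$, and therefore
\[
\norm{\nabla f(x)-\nabla f(x')}\lesssim\norm x^\nu\norm{y-y'}^\nu+\big(\norm{x'}^\nu-\norm x^\nu\big)\le2\norm{x-x'}^\nu.
\]
The case $x=0$ follows from the boundedness of $H$.
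\end{proof}

\end{document}
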